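# Interference Relaying for Simplified Optical Fiber Models with Dispersion and Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output feedback is studied for the Ghozlan–Kramer fiber model, which has square pulses, cross-phase modulation, group velocity mismatch, and receivers with arbitrarily many filters. Without feedback, no user of this model exceeds the pre-log 1. It is shown that feedback turns cross-phase modulation into an additional communication path. For two users whose walk-off is an integer number of symbols, the feedback capacity region is determined to within an absolute constant, provided that the signal-to-noise ratios exceed a threshold that is logarithmic in the non-linear phase shifts. With equal and growing powers, one user can reach the pre-log 2 while the other keeps the pre-log 1. For $K$ such users, the largest common pre-log is $2-1/K$ if no walk-off is an integer. If all walk-offs are integers, it is at most $3/2$, with equality for almost all channel coefficients.

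## I. Introduction

Cross-phase modulation (XPM) couples the carriers of a wavelength-division multiplexed fiber link, and it is usually counted as a loss. One line of work bounds this loss in perturbative models, with joint receivers [4] or separate ones [5], [6]. Another, due to Ghozlan and Kramer, keeps the non-linearity exact and simplifies the dispersion [1]–[3]. In [2] they retained group velocity mismatch and showed that interference focusing gives two users the high-power pre-log 1, which is optimal by a genie argument. Three users are treated in [3].

The receiver of [2] is a bank of filters, and the *other* user's intensities determine which filter responds. At launch power $P$ and fixed noise, a receiver measures its own user's intensity with an error of order $P^{1/2}$. It can measure the other user's intensity changes with an error of order $P^{-1/2}$. Thus about $\log P$ bits per symbol reach only the wrong receiver. We ask how many of these bits can be recovered if each receiver feeds its output back to its own transmitter. We know of no earlier work on this question.

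In this paper, we find the feedback capacity region of the model of [2] to within an absolute constant, above a logarithmic signal-to-noise threshold. If both XPM coefficients equal $h$, the sum capacity exceeds that of two *linear* channels by $\log(1+h\sqrt{P_1P_2})$, up to this constant. For $K$ users with equal powers, we find the high-power pre-log region when no walk-off is an integer, and, for almost all coefficients, when all are integers. As in [2], rates are per transmitted symbol and the receiver bandwidth grows with power. We make no claim about spectral efficiency.

The closest earlier observation is by Kramer [7, App. G]. For one user with a shaped pulse, he showed that self-phase modulation can increase capacity by converting amplitude keying to frequency keying. With square pulses, this conversion takes place only on the cross links. Routing data through another user's feedback link, and the pattern of our sum-rate bound, come from Suh and Tse [8]. We also use the binary-digit view of [9], network coding [10], the genie of Cadambe and Jafar [11], real interference alignment [12], and aligned network diagonalization [13].

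## II. Continuous-Time Model

We normalize the symbol period and the pulse energy to 1, and we call $[j,j+1)$ slot $j$. Transmitter $k\in\{1,\dots,K\}$ sends $x_k(t)=X_k[j]$ in slot $j$, where $X_k[j]=0$ unless $1\le j\le n$. The intensities are $Q_k[j]=|X_k[j]|^2$ and $q_k(t)=|x_k(t)|^2$.

The carriers have distinct group delays $\tau_k$. The *walk-offs* are $M_{k\ell}=\tau_k-\tau_\ell$, and $D=\lceil\max|M_{k\ell}|\rceil$. Let $J_{k\ell}$ be the interval with endpoints $0$ and $M_{k\ell}$. In its own retarded time, receiver $k$ observes [3, eqs. (9)–(14)]

$$r_k(t)=x_k(t)\,e^{ih_{kk}q_k(t)+i\phi_k(t)}+z_k(t),\qquad \phi_k(t)=\sum_{\ell\ne k}h_{k\ell}\int_{J_{k\ell}}q_\ell(t+s)\,ds. \tag{1}$$

The $z_k$ are independent, circularly-symmetric, white Gaussian noises with spectral density $N$. Following [2], we treat the $h_{k\ell}$ as known channel coefficients, with $h_{k\ell}>0$ for $k\neq\ell$. A fiber of length $L$ with non-linear parameters $\gamma_k$ has $h_{k\ell}=2\gamma_kL/|M_{k\ell}|$. The map $x\mapsto xe^{ih_{kk}|x|^2}$ is a bijection that preserves $|x|$, so we may take $h_{kk}=0$.

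The phase $\phi_k$ is continuous and piecewise linear, with slope

$$\phi_k'(t)=\sum_{\ell\ne k}h_{k\ell}\,\mathrm{sgn}(M_{k\ell})\big(q_\ell(t+M_{k\ell})-q_\ell(t)\big). \tag{2}$$

## III. Discrete-Time Model

The output $Y_k[j]$ is the vector with components

$$Y_{k,f}[j]=\int_j^{j+1}r_k(t)e^{-i2\pi ft}\,dt,\qquad f\in\mathcal F,$$

where $\mathcal F\subset\mathbb Z$ is finite. For $K=2$ and a positive integer $M=\tau_2-\tau_1$, this is the filter-bank model of [2], with the time indices of receiver 2 taken from (1).

The messages $W_k$ are independent and uniform. The input $X_k[j]$ is a function of $W_k$ and $Y_k[1],\dots,Y_k[j-\Delta]$, where the feedback delay $\Delta>2D$ is an arbitrary fixed integer. The power constraint is $\sum_j\mathbb E\,Q_k[j]\le nP_k$. The capacity region $\mathcal C$ is the closure of the set of rate tuples achievable with vanishing average error probability for some finite $\mathcal F$. Logarithms are to base 2, and

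$$S_k=P_k/N,\qquad C_k=\log(1+S_k),\qquad \Lambda_{k\ell}=h_{k\ell}\sqrt{P_kP_\ell}.$$

Without feedback, revealing the other messages to receiver $k$ gives $R_k\le C_k$. Without walk-off, the noiseless output is constant in each slot, so $R_k\le C_k$ even with feedback. A gain therefore needs both.

**Definition 1.** Two regions are *within $c$ bits* if, whenever $(R_k)$ lies in one of them, $((R_k-c)^+)$ lies in the other.

**Definition 2.** Fix the coefficients, the delays and $N$, and let the powers grow in a specified way. The *high-power pre-log region* is the set of limits $\bar r_k=\lim R_k/\log S_k$ with $(R_k)\in\mathcal C$.

Our constant-gap results assume the threshold condition

$$S_k\ge c_0\log(2+h_{k\ell}P_\ell)\qquad\text{for all }k\ne\ell. \tag{3}$$

Some such condition is necessary, because $R_k\le S_k\log e$ however strong the non-linearity is (Section VI). Given numbers $\Lambda_\ell$, which each theorem specifies, we write

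$$G_\ell=\log(1+\Lambda_\ell),\qquad F_\ell=\log\big(1+\Lambda_\ell\sqrt{S_\ell}\big).$$

**Theorem 1.** Let $K=2$, let $M=\tau_2-\tau_1$ be a positive integer, and put $\Lambda_1=\Lambda_{21}$, $\Lambda_2=\Lambda_{12}$. There are absolute constants $c_0,c$ such that, under (3), $\mathcal C$ is within $c$ bits of the set of non-negative pairs with

$$\begin{aligned}R_1&\le C_1+\min(G_1,F_2),\\ R_2&\le C_2+\min(G_2,F_1),\\ R_1+R_2&\le C_1+C_2+\min(G_1,G_2).\end{aligned}$$

For the scaling $P_2=P_1^\beta$ of [2] with $\beta>0$, condition (3) eventually holds, and the high-power pre-log region is

$$\bar r_1\le\frac{3+\beta}2,\qquad \bar r_2\le\frac{3+1/\beta}2,\qquad \bar r_1+\beta\bar r_2\le\frac{3(1+\beta)}2 .$$

For $\beta=1$, it has the corners $(2,1)$ and $(1,2)$.

**Theorem 2.** Let $K\ge2$, and suppose that every $M_{k\ell}$, $k\ne\ell$, is at distance at least $\rho>0$ from $\mathbb Z$. Let every $\Lambda_\ell$ equal $\Lambda=\max_{k\ne k'}\Lambda_{kk'}$, put $G=\log(1+\Lambda)$, and suppose that $\Lambda_{k\ell}\ge\Lambda/\kappa$ for all $k\neq\ell$. There are $c_0,c$, depending only on $(K,\rho,\kappa)$, such that, under (3), $\mathcal C$ is within $c$ bits of the set of non-negative tuples with

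$$R_k\le C_k+G\ \text{ for all }k,\qquad \sum_kR_k\le\sum_kC_k+(K-1)G.$$

For equal powers, the high-power pre-log region is therefore given by $0\le\bar r_k\le2$ and $\sum_k\bar r_k\le2K-1$.

**Theorem 3.** Let $K\ge 2$, let all walk-offs be integers, and let the powers be equal. The high-power pre-log region is contained in

$$\{\,0\le\bar r_k\le2,\quad \bar r_k+\bar r_\ell\le3\ \text{ for all }k\ne\ell\,\}.$$

It equals this set for Lebesgue-almost all $(h_{k\ell})_{k\ne\ell}$.

Thus the assumption of integer walk-offs matters when $K\ge3$. An arbitrarily small change in the delays raises the sum pre-log from at most $3K/2$ to $2K-1$.

Sections IV and V prove achievability, and Section VI proves the outer bounds. The letter $c$ denotes constants that may change from line to line. For Theorems 1 and 2, they depend only on the stated parameters. In both theorems, taking $\kappa=1$ in the first,

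$$\Lambda_\ell\sqrt{S_\ell}/\kappa\le h_{k\ell}P_\ell\sqrt{S_k}\le\Lambda_\ell\sqrt{S_\ell}\qquad(k\ne\ell). \tag{4}$$

We also use the following bound for an integer-valued $V$ and a real $T$:

$$H(V|T)\le\log(1+\mathbb E|V-T|)+4. \tag{5}$$

To see it, describe $V-\lfloor T\rfloor$ by its sign and modulus. A non-negative integer variable with mean $\mu$ has entropy at most $\log(1+\mu)+\log e$.

## IV. Interference Relaying

Our schemes have finite input alphabets. By martingale convergence, any conditional entropy or decision error probability obtained from the waveform on finitely many slots is approached with a large finite $\mathcal F$. We may therefore let the receivers process waveforms.

### A. Frequency Estimation

The accuracy and the threshold effect in the next lemma are classical [14]. We need a version that is uniform in the parameters.

**Lemma 1.** Suppose $Ae^{i\omega t}+z(t)$ is observed on an interval of length $\rho\le1$. The parameters $A$ and $\omega$ are unknown, with $|A|^2\rho/N\ge\sigma\ge1$ and $|\omega|\le\Omega$. If $\ln(1+\Omega)\le\sigma/4608$, there is an estimator with $\mathbb E|\hat\omega-\omega|\le c/(\rho\sqrt\sigma)$, where $c$ is absolute.

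*Proof.* Rescale so that $\rho=N=1$, and put $e_\nu(t)=e^{i\nu t}$. Let $\hat\omega$ maximize the modulus of the correlation with $e_\nu$ over the grid $\sigma^{-1/2}\mathbb Z\cap[-\Omega-1,\Omega+1]$. Let $\nu_0$ be a grid point nearest to $\omega$. The distance from $e_\omega$ to the line $\mathbb Ce_\nu$ is $\psi(\nu-\omega)$, where

$$\psi(x)=\sqrt{1-\frac{\sin^2(x/2)}{(x/2)^2}},\qquad \frac{\min(|x|,1)}4\le\psi(x)\le\frac{|x|}3.$$

Fix a grid point $\nu$ with $u=\sqrt\sigma\min(|\nu-\omega|,1)\ge1$. Project the observation onto the span of $e_\omega,e_\nu,e_{\nu_0}$, and let $z'$ be the projected noise. If $\hat\omega=\nu$, the projection is at least as close to $\mathbb Ce_\nu$ as to $\mathbb Ce_{\nu_0}$. Hence

$$2\|z'\|\ge|A|\big(\psi(\nu-\omega)-\psi(\nu_0-\omega)\big)\ge u/4-1/6\ge u/12.$$

Since $\mathbb Ee^{\|z'\|^2/2}\le8$, this event has probability at most $8e^{-u^2/1152}$. The grid points with $|\nu-\omega|\le1$ thus contribute a bounded amount to $\sqrt\sigma\,\mathbb E|\hat\omega-\omega|$. The others contribute at most $48\sigma(1+\Omega)^2e^{-\sigma/1152}\le48\sigma e^{-\sigma/2304}$, which is also bounded. ∎

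### B. Three Bit Pipes

Consider the setting of Theorem 1 or 2, and put $a_k=\lfloor\frac12\log S_k\rfloor$ and $b_k=\lfloor F_k\rfloor$. A frame has $m$ active slots $1,\dots,m$ and $2D+1$ guard slots on each side.

In an active slot, user $k$ chooses $U_k[j]\in[0,1)$ with $\max(a_k,b_k)$ binary digits and $\Theta_k[j]\in[0,1)$ with $a_k$ binary digits. Both are zero for all other $j$. Throughout the frame, it sends

$$Q_k[j]=\frac{P_k}2+\frac{P_k}4\big(U_k[j]-U_k[j-1]\big),\qquad X_k[j]=\sqrt{Q_k[j]}\,e^{i2\pi\Theta_k[j]}. \tag{6}$$

Thus $P_k/4\le Q_k[j]\le 3P_k/4$. The differencing in (6) will make the gap independent of the length of the walk-off.

Receiver $k$ keeps the waveform $\mathbf r_k$ on slots $-D,\dots,m+D$. This waveform is unaffected by other frames, so the frames form a memoryless channel. Let $U^{(b)}$ denote the sequence $U$ truncated to its first $b$ digits.

**Lemma 2.** If all digits are independent and uniform, and (3) holds with $c_0$ large enough, then

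$$H\big(\{U_\ell^{(b_\ell)}\}_{\ell\ne k},\,U_k^{(a_k)},\,\Theta_k\ \big|\ \mathbf r_k\big)\le cm.$$

*Proof.* We first show that, for $\ell\ne k$ and $1\le j\le m$, receiver $k$ can estimate $Q_\ell[j]-Q_\ell[j-\mu]$ with mean absolute error at most $c/(h_{k\ell}\sqrt{S_k})$. Here $\mu=M$ for Theorem 1 and $\mu=1$ for Theorem 2.

For Theorem 1, set $\rho=1$. By (2), receiver 1 sees a tone of frequency $h_{12}(Q_2[j]-Q_2[j-M])$ in slot $j$. Receiver 2 sees a tone of frequency $h_{21}(Q_1[j]-Q_1[j-M])$ in slot $j-M$.

For Theorem 2, all jumps of $x_k$ and $\phi_k'$ lie in the sets $\mathbb Z-M_{k\ell'}$, $1\le\ell'\le K$. These sets are at mutual distance at least $\rho$. The signal is therefore a pure tone on each of the two intervals of length $\rho$ adjacent to $j-M_{k\ell}$. By (2), the two frequencies differ by $\pm h_{k\ell}(Q_\ell[j]-Q_\ell[j-1])$.

In both cases, (3) lets us apply Lemma 1 with $\sigma=\rho S_k/4$ and $\Omega=\sum_{\ell\ne k}h_{k\ell}P_\ell$. This gives the required estimate.

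Next, (6) implies

$$\frac4{P_\ell}\big(Q_\ell[j]-Q_\ell[j-\mu]\big)=U_\ell[j]-U_\ell[j-1]-U_\ell[j-\mu]+U_\ell[j-\mu-1].$$

Given the earlier values of $U_\ell^{(b_\ell)}$, the receiver can thus estimate the integer $2^{b_\ell}U_\ell^{(b_\ell)}[j]$ with mean error at most $4+c\,2^{b_\ell}/(h_{k\ell}P_\ell\sqrt{S_k})$. If $b_\ell\ge1$, then $2^{b_\ell}\le2\Lambda_\ell\sqrt{S_\ell}$, and the error is bounded by (4). If $b_\ell=0$, there is nothing to estimate. The chain rule and (5) give $H(U_\ell^{(b_\ell)}|\mathbf r_k)\le cm$.

Now condition on $U_\ell^{(b_\ell)}$ for all $\ell\ne k$, and compute $\hat q_\ell$ and $\hat\phi_k$ from these truncations. The differences in (6) telescope, so the integral of $q_\ell-\hat q_\ell$ over any interval has modulus at most $P_\ell2^{-b_\ell}/4$. By (4), $|\phi_k-\hat\phi_k|\le K/\sqrt{S_k}$. Consequently

$$T=\int_j^{j+1}r_k(t)e^{-i\hat\phi_k(t)}dt\qquad\text{satisfies}\qquad\mathbb E|T-X_k[j]|^2\le(K^2+1)N.$$

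It follows that $4|T|^2/P_k-2$ estimates $U_k[j]-U_k[j-1]$ with mean error at most $c/\sqrt{S_k}$. The angle between $T$ and $X_k[j]$ is at most $\pi|T-X_k[j]|/|X_k[j]|$, so $\Theta_k[j]$ is estimated modulo 1 with the same accuracy. Since $2^{a_k}\le\sqrt{S_k}$, the chain rule and (5) finish the proof. ∎

Divide the digits of user $k$ into three groups: those of $\Theta_k$, the first $\min(a_k,b_k)$ digits of $U_k$, and the remaining digits of $U_k$. Give each group an independent, uniform i.i.d. random codebook over many frames.

Each receiver decodes the groups listed for it in Lemma 2, treating all other groups as noise. For each such group, the mutual information per frame is at least its number of digits minus $cm$. Choose $m$ so large that the guard slots cost less than one bit per symbol. The channel coding theorem then gives transmitter $k$ three reliable bit pipes:

- a *private* pipe of rate $R_k^{\rm p}$ to receiver $k$;
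- a *common* pipe of rate $R_k^{\rm c}$ to all receivers;
- a *cross* pipe of rate $R_k^{\rm x}$ to all receivers except $k$.

The third group belongs to the cross pipe if $b_k>a_k$, and to the private pipe otherwise. Since $2a_k\ge C_k-3$, $b_k\ge F_k-1$ and $(b_k-a_k)^+\ge G_k-2$, we have

$$R_k^{\rm p}+R_k^{\rm c}\ge C_k-c,\qquad R_k^{\rm c}+R_k^{\rm x}\ge F_k-c,\qquad R_k^{\rm x}\ge G_k-c. \tag{7}$$

### C. Relaying

We use many long blocks, separated by $\Delta$ idle slots. After each block, a transmitter can decode from its feedback whatever its receiver can decode. In the schemes below, the intended pipe inputs in any one block are independent and uniform, so a union bound over the blocks applies. Private and common pipes carry their own user's fresh data unless stated otherwise.

*Achievability in Theorem 1.* Let $E=\min(G_1,F_2)$. User 1 sends additional data at rate $(E-c)^+$ on its cross pipe. Transmitter 2 decodes these data and forwards them to receiver 1 in the next block. It uses its cross pipe first and its common pipe for any excess. By (7), this is feasible and achieves, to within a constant,

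$$\big(C_1+E,\ C_2-(E-G_2)^+\big).$$

Since $G_2\le F_2\le G_2+C_2$, this point is non-negative and its coordinates add up to $C_1+C_2+\min(G_1,G_2)$. It is thus a corner of the region. Symmetry and time sharing give the rest.

*Achievability in Theorem 2.* Each user $k\ge2$ sends an additional bit string of rate $(G-c)^+$ on its cross pipe. Transmitter 1 decodes all $K-1$ strings and sends their modulo-2 sum on its cross pipe in the next block. Receiver $k\geq2$ has already decoded every string except its own, so it recovers its own from the sum. This achieves $(C_1,C_2+G,\dots,C_K+G)$ to within a constant. Any user can act as the relay, and every point of the region is dominated by a convex combination of the resulting $K$ corners.

*Example:* Let $K=2$, $h_{12}=h_{21}=N=1$ and $P_1=P_2=2^{20}$, and ignore the constant losses. Each symbol has 10 phase digits and 30 intensity digits. The intended receiver reads the phase digits and the first 10 intensity digits, which gives 20 bits per symbol. The other receiver reads all 30 intensity digits. If user 2 fills its last 20 digits with a delayed copy of the last 20 digits of user 1, the rates become $(40,20)$.

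## V. Relaying with Integer Walk-Offs

We now prove achievability in Theorem 3. With integer walk-offs, receiver $k$ sees only one frequency $\omega_k[j]$ in slot $j$, and all other users contribute to it. We align these contributions. Let $P_k=P\to\infty$; constants in this section may depend on everything except $P$.

### A. Reduction to Real Subchannels

Fix a prime $m>2D$. In a frame, user $k$ sends $Q_k[j]=P/2+\xi_k[j]$ for $1-D\le j\le m+D$, where

$$\xi_k[j]=\sum_\theta\mathrm{Re}\big(\zeta_k^\theta e^{i\theta(j+\tau_k/2)}\big),\qquad\theta\in\{2\pi f/m:\ 1\le f\le(m-1)/2\}.$$

The complex numbers $\zeta_k^\theta$ will be $o(P)$, so $P/4\le Q_k[j]\le P$ for large $P$. For $1\le j\le m$, equation (2) gives

$$\omega_k[j]=\sum_\theta\mathrm{Re}\big(i(\mathsf A^\theta\zeta^\theta)_k\,e^{i\theta(j+\tau_k/2)}\big),\qquad\mathsf A^\theta_{k\ell}=2h_{k\ell}\sin(\theta|M_{k\ell}|/2).$$

The matrix $\mathsf A^\theta$ is real with zero diagonal. The sines are non-zero for $k\ne\ell$ because $m$ is a prime larger than $D$.

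Apply Lemma 1 to the first half of each slot to estimate $\omega_k[j]$ with mean error $O(P^{-1/2})$. The average of $\phi_k$ over $[1,m+1]$ is the known number $\sum_{\ell\ne k} h_{k\ell}|M_{k\ell}|P/2$. Integrating the slope estimates therefore gives $\hat\phi_k$ with $\mathbb E\sup|\hat\phi_k-\phi_k|=O(P^{-1/2})$ on this interval.

The noise in the second halves of the slots is independent of $\hat\phi_k$. Averaging $r_ke^{-i\hat\phi_k}$ over the second half of slot $j$ thus estimates $X_k[j]$ with mean error $O(1)$.

By Markov's inequality, with probability $1-o(1)$ all errors in a frame are within a factor $\log P$ of these bounds. On this event, phase-shift keying with $\lfloor P^{1/2-\epsilon}\rfloor$ points is decoded correctly in slots $1,\dots,m$, for any fixed $\epsilon\in(0,1/4)$. In addition, the real and imaginary parts of the $\zeta^\theta$ form $m-1$ real subchannels. On a subchannel with matrix $\mathsf A$, user $k$ chooses $v_k=o(P)$, and its receiver obtains

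$$v_k+O(P^{1/2}\log P)\qquad\text{and}\qquad(\mathsf Av)_k+O(P^{-1/2}\log P). \tag{8}$$

### B. Generic Coefficients

We use a theorem of Kleinbock and Margulis [15, Thm. A]. Let $f_1,\dots,f_s$ be real analytic on $\mathbb R^d$, with $1,f_1,\dots,f_s$ linearly independent. Then, for almost all $y$ and every $\eta>0$, only finitely many $\mathbf a\in\mathbb Z^s$ satisfy $\mathrm{dist}(\mathbf a\cdot f(y),\mathbb Z)\le\|\mathbf a\|_\infty^{-s(1+\eta)}$.

Take $d=K(K-1)$ variables $y_{k\ell}$, $k\ne\ell$. Let the $f_i$ be the non-constant monomials of degree at most $g$ in each variable, and let $\eta=1/s$. Almost every $y$ is a root of no non-zero integer polynomial. Hence almost every $y$ is *good* in the following sense: for each $g$ there is $c_g>0$ such that

$$|p(y)|\ge c_g\lambda^{-g'},\qquad g'=(g+1)^d, \tag{9}$$

for all non-zero integer polynomials $p$ of degree at most $g$ in each variable with coefficients bounded by $\lambda$. We evaluate a polynomial at a matrix by substituting its off-diagonal entries, and we call the matrix good if these entries are.

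We need both $\mathsf A$ and $\mathsf B=\mathsf A^{-1}$ to be good. Consider the rational map that takes a matrix with zero diagonal to the off-diagonal entries of its inverse. Let $\mathsf A_0$ have zero diagonal and all other entries 1; it is invertible. A vector in the kernel of the differential at $\mathsf A_0$ has zero diagonal and the form $\mathsf A_0\,\mathrm{diag}(u)\mathsf A_0$. This forces $\sum_{\ell\ne k}u_\ell=0$ for every $k$, so $u=0$.

The Jacobian is therefore not identically zero. The map is a local diffeomorphism outside a null set, so preimages of null sets are null. Each $\mathsf A^\theta$ arises from $(h_{k\ell})$ by non-zero scalings of the coordinates, and there are countably many pairs $(m,\theta)$. For almost all $(h_{k\ell})$, all the matrices $\mathsf A^\theta$ are thus invertible and good, with good inverses.

### C. The Scheme

Let $\mathcal P(\lambda)$ be the set of polynomials of degree less than $g$ in each variable with coefficients in $\{0,\dots,\lambda-1\}$. An element carries $g^d\log\lambda$ bits. Choose

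$$\lambda=\big\lfloor P^{(1/2-2\epsilon)/(g'+1)}\big\rfloor.$$

In every use of a subchannel, user $k$ picks fresh data $\alpha_k\in\mathcal P(\lambda)$ and sends

$$v_k=P^{1-\epsilon}\lambda^{-1}\alpha_k(\mathsf A)+P^{1/2}\lambda^{-2}w_k,$$

where $w_k=O(\lambda^2)$ is specified below. The first term is $O(P^{1-\epsilon})$ and the second is $O(P^{1/2})$.

In the two observations (8), the first terms contribute scaled values of the polynomials $\alpha_k$ and $\sum_{\ell\ne k}y_{k\ell}\alpha_\ell$. By (9), distinct candidates are separated by at least a positive constant times $P^{1-\epsilon}\lambda^{-1-g'}\ge P^{1/2+\epsilon}$. Receiver $k$ thus decodes both polynomials.

After subtracting the contribution of the second polynomial, it knows $(\mathsf Aw)_k$ to within

$$O(\lambda^2P^{-1}\log P)=o(\lambda^{-2g'}).$$

By (9), this accuracy suffices to identify, from its value at $\mathsf A$ or $\mathsf B$, an integer polynomial of degree at most $g$ in each variable with coefficients $O(\lambda^2)$.

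*Symmetric scheme.* This is the diagonalization of [13], adapted to a zero diagonal. In a first use, user $k$ picks data $p_k\in\mathcal P(\lambda^2)$ and sets $w_k=p_k(\mathsf A)$. Its receiver decodes $\chi_k=\sum_{\ell\ne k}y_{k\ell}p_\ell$, and so does the transmitter, through feedback. In a second use, the transmitter supplies the missing diagonal term from its own data:

$$w_k=\mathsf B_{kk}\,p_k(\mathsf B)+\chi_k(\mathsf B)=\sum_\ell\mathsf B_{k\ell}\,p_\ell(\mathsf B).$$

Then $(\mathsf Aw)_k=p_k(\mathsf B)$, and receiver $k$ decodes $p_k$. Counting the $\alpha_k$, each user conveys $2g^d\log\lambda$ bits per use.

*Corner scheme.* In each use, user 1 sets $w_1=p(\mathsf A)$ for a fresh $p\in\mathcal P(\lambda^2)$. User 2 sets $w_2$ to the previous value of $w_1$, and all other $w_k$ are zero. Since $(\mathsf Aw)_2=\mathsf A_{21}w_1$ and $(\mathsf Aw)_1=\mathsf A_{12}w_2$, both hops are decodable. Over a long run of uses, user 1 approaches $3g^d\log\lambda$ bits per use, and every other user conveys $g^d\log\lambda$.

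All decisions are restricted to valid polynomials, so the power constraint holds even after an error. Interleaving many copies of a scheme accommodates the feedback delay. A run of fixed length is in error with probability $o(1)$. By Fano's inequality, independent outer codes over many runs make it reliable at a relative rate loss of $o(1)$.

Let $P\to\infty$. Then let the run length, $g$ and $m$ grow, and let $\epsilon\to0$. The ratio $g^d\log\lambda/\log P$ tends to $1/2$, and phase-shift keying adds $1/2$ for every user. We obtain the pre-logs $(3/2,\dots,3/2)$ and, up to permutation, $(2,1,\dots,1)$.

If the largest coordinate of a point in the set of Theorem 3 is $x\in[3/2,2]$, then the others are at most $3-x$. The point is therefore dominated by a convex combination of the two tuples. If $x<3/2$, the first tuple dominates it. This proves achievability.

## VI. Genie-Aided Bounds

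The bounds in this section hold even if every transmitter receives feedback from every receiver. Write $Y_k[j]=s_k[j]+Z_k[j]$, where $Z_k[j]$ is the noise. Omitting a user or time index denotes the collection over that index, and $Y^{j-1}$ denotes all outputs before time $j$. We assume $S_k\ge1$.

The signal $s_k[j]$ depends on inputs up to time $j+D$. Since $\Delta>2D$, the inputs of user $\ell$ up to time $j+2D$ are functions of $(W_\ell,Y^{j-1})$. The chain rule gives

$$h(Y|W)=h(Z),\qquad h(Y_k|W)\ge h(Z_k). \tag{10}$$

Suppose $\hat s_k[j]$ is a function of the inputs up to time $j+D$. Then $s_k[j]-\hat s_k[j]$ is independent of $Z_k[j]$. The Gaussian maximum-entropy bound and $|\mathcal F|\log(1+x/|\mathcal F|)\le x\log e$ give

$$h\big(Y_k[j]-\hat s_k[j]\big)\le h(Z_k[j])+\frac{\log e}N\,\mathbb E\|s_k[j]-\hat s_k[j]\|^2, \tag{11}$$

whatever the number of filters. With $\hat s_k=0$, (10) and (11) imply $R_k\le S_k\log e$.

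### A. Quantized Inputs

Let $\hat X_k[j]$ be a point of $\sqrt N(\mathbb Z+i\mathbb Z)$ nearest to $X_k[j]$. We quantize the intensities through their running sums, with step $\delta_k=\sqrt{NP_k}/\Lambda_k$:

$$\hat Q_k[j]=\delta_k\Big(\Big\lfloor\delta_k^{-1}\sum_{u\le j}Q_k[u]\Big\rfloor-\Big\lfloor\delta_k^{-1}\sum_{u<j}Q_k[u]\Big\rfloor\Big).$$

Then $\hat Q_k[j]\ge0$ and $\sum_j\hat Q_k[j]\le\sum_jQ_k[j]$. The integral of $q_k-\hat q_k$ over any interval has modulus at most $\delta_k$.

Define $\hat\phi_k$ and $\hat s_k[j]$ by using $\hat X_k$ and $\hat Q_\ell$, $\ell\ne k$, in (1). We have $|\phi_k-\hat\phi_k|\le\sum_{\ell\ne k}h_{k\ell}\delta_\ell\le K/\sqrt{S_k}$. By Bessel's inequality,

$$\|s_k[j]-\hat s_k[j]\|\le\sqrt N+K|X_k[j]|/\sqrt{S_k}.$$

The power constraint and (11) now give

$$\sum_jh\big(Y_k[j]-\hat s_k[j]\big)\le h(Z_k)+cn. \tag{12}$$

Applying (5) to each symbol and then Jensen's inequality, we also obtain

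$$H(\hat X_k)\le n(C_k+c),\qquad H(\hat Q_k)\le n(F_k+c),\qquad H(\hat Q_k|\hat X_k)\le n(G_k+c). \tag{13}$$

For the first bound, treat the two real coordinates separately. For the second, use $P_k/\delta_k=\Lambda_k\sqrt{S_k}$. For the third, use

$$\big|\hat Q_k[j]-|\hat X_k[j]|^2\big|\le\delta_k+2\sqrt N|X_k[j]|+N.$$

The time-averaged mean of the right side is at most $(1+3\Lambda_k)\delta_k$.

### B. Individual Rates

Let $\Gamma=(\hat X_k,\hat Q_k)$, and let $W_{-k}$ be the other messages. The triple $(\Gamma,W_{-k},Y^{j-1})$ determines $\hat s_\ell[j]$ for every $\ell$. By Fano's inequality, (10) and (12),

$$nR_k-o(n)\le I(W_k;Y|W_{-k})\le H(\Gamma)+h(Y|\Gamma,W_{-k})-h(Z)\le H(\Gamma)+cn.$$

Thus $R_k\le C_k+G_k+c$. The argument applies to any walk-offs, so taking $\Lambda_\ell=\max\Lambda_{kk'}=O(P)$ also gives $\bar r_k\le2$ in Theorem 3.

For $K=2$, the pair $\Gamma=(\hat X_1,\hat Q_2)$ determines $\hat s_1$, so

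$$nR_1-o(n)\le h(Y_1)-h(Z_1)\le H(\Gamma)+cn.$$

Thus $R_1\le C_1+F_2+c$, and likewise $R_2\le C_2+F_1+c$.

### C. Sum Rates

**Lemma 3.** Let $\mathcal B\subseteq\{2,\dots,K\}$, and let $\Gamma$ be a discrete function of the inputs with finite entropy. Suppose that (12) holds and that

1. $\Gamma$ determines $\hat s_1[j]$ for all $j$;
2. $(\Gamma,W_{\mathcal B^c},Y^{j-1})$ determines $\hat s_k[j]$ for all $k$ and $j$.

Then $n\big(R_1+\sum_{k\in\mathcal B}R_k\big)\le H(\Gamma)+cn+o(n)$.

*Proof.* Let $W'$ be the messages outside $\mathcal B\cup\{1\}$. Up to $o(n)$, Fano's inequality bounds the left side by

$$\begin{aligned}&I(W_1;Y_1,\Gamma|W')+I(W_{\mathcal B};Y,\Gamma|W_1,W')\\&\quad=I(W_1,W_{\mathcal B};\Gamma|W')+h(Y_1|\Gamma,W')+h(Y_2,\dots,Y_K|Y_1,\Gamma,W_{\mathcal B^c})-h(Y|\Gamma,W).\end{aligned}$$

Since $\Gamma$ is a function of $(W,Y)$, (10) gives $h(Y|\Gamma,W)=h(Z)-H(\Gamma|W)$. The expression is therefore at most

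$$H(\Gamma)+h(Y_1|\Gamma)+\sum_{k\ge2}\sum_jh\big(Y_k[j]\,\big|\,Y^{j-1},\Gamma,W_{\mathcal B^c}\big)-h(Z).$$

The two hypotheses and (12) bound this by $H(\Gamma)+cn$. ∎

Take $\mathcal B=\{2,\dots,K\}$ and $\Gamma=(\hat X_1,\dots,\hat X_K,\hat Q_2,\dots,\hat Q_K)$. Both hypotheses hold, since $\hat s_1$ does not involve $\hat Q_1$, and $(W_1,Y^{j-1})$ determines $\hat Q_1$ up to time $j+D$. By (13),

$$\sum_kR_k\le\sum_kC_k+\sum_{k\ge2}G_k+c.$$

With the users relabeled as needed, this completes the proofs of Theorems 1 and 2.

It remains to show $\bar r_1+\bar r_2\le3$ for integer walk-offs and $P_k=P\to\infty$. Constants may now depend on everything except $P$ and $n$. We change the quantizers in two ways.

First, put $\delta=P^{-1/2}$, and use the steps $\delta_1=\delta$ and $\delta_\ell=\delta/h_{1\ell}$ for $\ell\ge2$. Second, let $\Psi[j]$ be $\arg X_2[j]$ rounded to a multiple of $\delta$, and redefine

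$$\hat X_2[j]=\sqrt{\hat Q_2[j]}\,e^{i\Psi[j]}.$$

Then $|X_2[j]-\hat X_2[j]|\le\sqrt{\delta_2}+\delta|X_2[j]|$ and $|\phi_k-\hat\phi_k|\le c\delta$, so (12) still holds.

The function $\hat\phi_1$ is linear on each slot. Its values at the integers are non-negative multiples of $\delta$. They vanish outside a fixed set of $n+O(1)$ integers, and their expected sum is at most $cnP$. By (5) and Jensen's inequality, $H(\hat\phi_1)\le n(\frac32\log P+c)+o(n)$. Hence $\Gamma=(\hat X_1,\hat\phi_1,\Psi)$ satisfies

$$H(\Gamma)\le n\big((1+\tfrac32+\tfrac12)\log P+c\big)+o(n).$$

We apply Lemma 3 with $\mathcal B=\{2\}$. The first hypothesis is immediate. For the second, $(W_{\mathcal B^c},Y^{j-1})$ determines the inputs of every user $\ell\ne2$ up to time $j+2D$. Subtracting their contributions from the slopes (2) of $\hat\phi_1$ yields $\hat Q_2[u+M_{12}]-\hat Q_2[u]$ for all $u\le j+D$.

Since $M_{12}\ne0$ and $\hat Q_2[u]=0$ for $u\le0$, a recursion recovers $\hat Q_2$ exactly up to time $j+D$. Together with $\Psi$, this determines every $\hat s_k[j]$. Therefore $R_1+R_2\le3\log P+c$. The same holds for every pair of users, which completes the proof of Theorem 3.

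## VII. Conclusion

With walk-off, XPM delivers the fine digits of a user's intensity to the other receivers, and feedback lets those users return them. For the two-user model of [2], this determines the feedback capacity region to within an absolute constant under the threshold condition (3). For $K$ users with equal powers, the largest common high-power pre-log is $2-1/K$ when no walk-off is an integer. It is $3/2$ for almost all coefficients when all walk-offs are integers.

We have not optimized the constants. Theorems 1 and 2 cover the fiber values $h_{k\ell}=2\gamma_kL/|M_{k\ell}|$. For $K\ge3$ and integer walk-offs, these values form a null set, so Theorem 3 gives only an outer bound for them. That case remains open, as does the case in which only some walk-offs are integers.
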